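# Prioritized Inverse Kinematics: Worst-Case Number of Tasks after Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Lee proposed preconditioning as a remedy for the limited number of tasks that prioritized inverse kinematics (PIK) can handle in discrete time. We determine how much of the limitation remains. We consider nonredundant mechanisms with a fixed bound, larger than one, on the condition number and a fixed bound on the second derivatives. We count the samples needed to halve a common bound on $l$ task errors while every task stays within its tolerance.

For a constant target, every PIK solution and preconditioner computed from the Jacobian, with constant gains and sampling times chosen in advance, needs $\Omega(l)$ samples in the worst case. Under exact preconditioning, one explicit analytic mechanism forces $\Omega(l)$ samples even when gain schedules are tuned to it, provided that they do not depend on the initial configuration. The step size bound of An and Lee therefore has the optimal order in $l$. With sufficiently accurate preconditioning, a moving desired task trajectory reduces the count to $O(\sqrt l)$. On the same explicit mechanism, no piecewise linear joint trajectory improves on this order.

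## I. Introduction

Prioritized inverse kinematics (PIK) computes a joint velocity for several tasks in such a way that a lower task does not alter the velocity of a higher one [1], [2]. A digital controller holds this velocity between samples. The Jacobian changes in the meantime, so every moving task disturbs the others at second order. Priority gives no protection against this disturbance, and it is natural to ask how many tasks a given sampling rate can support.

The available answers are sufficient conditions. Antonelli [3] gave gain conditions in continuous time. Falco and Natale [4] treated one task in discrete time, and Martí-Saumell et al. [5] computed locally stabilizing gains for several tasks. An and Lee [6] found a step size that keeps each of $l$ task errors in a prescribed ball. They observed that their gains grow along the hierarchy and removed this growth by preconditioning. However, their step size is still of order $1/l$, and their analysis does not decide whether this comes from the estimates, the controller, or the problem.

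Polyak and Tremba [7] bounded the length of the damped Newton phase in arbitrary norms. In our setting, their bound has order $\sqrt l$ in the Euclidean norm, which does not protect individual tasks, and order $l$ in the maximum norm. Yudin and Gasnikov [8] proved lower bounds for Gauss–Newton methods. These count oracle calls and do not concern a known mechanism with a tolerance for each task.

In this paper, we show that preconditioning cannot make the number of tasks unlimited. We use the nonredundant mechanisms on which [6] evaluates preconditioning, with fixed bounds on the condition number and the second derivatives. In the worst case, $N$ samples per halving of the error bound support:

- $\Theta(N)$ tasks, for PIK feedback to a constant target with Jacobian-based matrices, constant gains, and preset sampling times;
- $\Theta(N^2)$ tasks, for the best controller with piecewise constant joint velocity.

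Section II states the problem, and Section III gives the upper bounds on $N$. Section IV constructs one mechanism that limits all piecewise linear trajectories and, under exact preconditioning, all preset gain schedules. Section V treats arbitrary Jacobian-based preconditioners and PIK solutions. Section VI concludes.

The lower bounds are the main contribution. The upper bounds adapt the damped Newton estimate [7] and standard continuation [9]. Counting the linear pieces needed to remain near a path is familiar from manipulator planning [10] and interior point methods [11]. Section IV exploits the classical outward drift of Euler's method on a rotation [12], and Section V uses the fooling functions of information-based complexity [13].

## II. Prioritized Inverse Kinematics

### A. Mechanisms

Let $f=(f_1,\dots,f_l):\mathbb R^n\to\mathbb R^n$ be a forward kinematic function with $f_a(q)\in\mathbb R^{m_a}$, and let $p$ be a target. We write $e=p-f$ for the error, $F$ for the Jacobian, and $F_a$ for its $a$-th block row. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or spectral) and Frobenius norms, and $\|e\|_{\max}=\max_a\|e_a\|$.

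We use the class of [6, Sec. V-B], in units for which the task tolerance and the lower bound on the singular values equal one. Fix $\kappa>1$ and $\nu>0$, and assume:

- **(A1)** $f$ is $C^2$ and one-to-one on a neighborhood of a compact convex set $\Theta_0$, and $f(\Theta_0)$ contains every $y$ with $\|y-p\|_{\max}\le1$;
- **(A2)** the singular values of $F$ lie in $[1,\kappa]$ on $\Theta_0$;
- **(A3)** $\big(\sum_k\|\partial F/\partial q_k\|^2\big)^{1/2}\le\nu$ on $\Theta_0$.

In the notation of [6], $\kappa=M_\Theta/m_\Theta$ and $\nu=\theta L_\Theta/m_\Theta^2$. By (A3),
$$\|f(q+h)-f(q)-F(q)h\|\le\tfrac\nu2\|h\|^2\qquad(q,\,q+h\in\Theta_0).\tag{1}$$
By (A1), a point of $\Theta_0$ with $\|e\|_{\max}<1$ is interior to $\Theta_0$. Hence a continuous trajectory cannot leave $\Theta_0$ while this inequality holds.

### B. Preconditioned PIK Solutions

Let $R$ be an invertible preconditioner. Factor $FR^{-1}=C\hat J$, where $\hat J$ is orthogonal and $C$ is lower triangular with positive diagonal. Let $C_D$ be the block diagonal part of $C$. For a reference $r$, the PIK solutions of [6] are
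$$u=F^{-1}Ar,\qquad A=CC_D^TL,\tag{2}$$
where $L$, and hence $A$, is block lower triangular. A constant target gives $r=Ke$ with $K=\operatorname{diag}(k_aI_{m_a})$.

The preconditioned solution of [6] takes $L=I$ and $R^TR=F^TF+w^2I$. On $\Theta_0$, the eigenvalues of $CC^T=F(F^TF+w^2I)^{-1}F^T$ then lie in $[1-w^2,1]$. Edelman and Mascarenhas [14] proved that
$$\|C-I\|\le2\log_2(4n)\,\|CC^T-I\|$$
for every lower triangular $C\in\mathbb R^{n\times n}$ with nonnegative diagonal (see also [15, Lemma 12]). Since $\|C_D\|\le\|C\|\le1$ and $\|C_D-I\|\le\|C-I\|$, we obtain
$$\|A\|\le1,\qquad\|I-A\|\le4w^2\log_2(4n).\tag{3}$$
We call the limit $A=I$, reached as $w\to0$, *exact preconditioning*.

### C. Problem Statement

With step sizes $\eta_i>0$, the joint trajectory is the polygon with vertices $q_{i+1}=q_i+\eta_iu_i$. We call $q_0\in\Theta_0$ *admissible* if $\|e(q_0)\|_{\max}\le1/2$. A polygon *settles in $N$ samples* if its first $N$ segments lie in the tube
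$$\{q\in\Theta_0:\|e(q)\|_{\max}\le1\}$$
and $\|e(q_N)\|_{\max}\le1/4$. A controller settles in $N$ samples if its polygon does so for every admissible $q_0$. We seek the least such $N$ as a function of $l$.

For comparison, suppose that the initial task errors are below $\theta'<1$. As $w\to0$, the gains of [6] tend to a common value $k$, and the step size that [6] certifies for staying in the tube tends to
$$\frac{1-\theta'}{\kappa(\kappa+3\nu\sqrt l)(1+k\sqrt l)}.\tag{4}$$

Our lower bounds use the constants
$$\epsilon=\min\Big\{\frac12,\frac{\kappa-1}{\kappa+1}\Big\},\qquad\gamma=\epsilon\min\{\nu,\epsilon\},\qquad\lambda=10^{-5}\gamma.$$
Call a mechanism *flat* if it satisfies (A1), has singular values in $[1-\epsilon,1+\epsilon]$ on $\Theta_0$, and satisfies (A3) with $\nu/4$ in place of $\nu$. Put $\mu=1/(1-\epsilon)\le2$. If $f$ is flat, then $q\mapsto f(\mu q)$ satisfies (A1) to (A3) on $\Theta_0/\mu$. This rescaling preserves polygons, errors, and the commanded task displacements $F(q_i)(q_{i+1}-q_i)$. It therefore suffices to construct flat examples.

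The following lemma identifies a task that receives little feedback.

**Lemma 1.** *Let $x_{i,b}\ge0$ and $P_b(i)=\prod_{j<i}(1-x_{j,b})$, where $b$ ranges over a finite set. Suppose that each $b$ has a first index $T_b$ with $P_b(T_b)\le1/2$, and choose $a$ with $T_a=T:=\max_bT_b$. Then $\sum_{i=0}^{T-2}x_{i,a}\le\ln2$.*

*Proof.* We have $P_a(i)>1/2$ for $i<T$, so the factors of $P_a(T-1)$ are positive. Thus $1/2<P_a(T-1)\le\exp(-\sum_{i\le T-2}x_{i,a})$. ∎

## III. Desired Task Trajectories

### A. Constant Trajectory

Take $A=I$, $K=kI$, and a constant step size with $x=\eta k=\min\{1,2/(\nu l)\}$. At an admissible $q$, the step $h=xF^{-1}e$ satisfies $\|h\|\le x\sqrt l\,\|e\|_{\max}$. For $t\in[0,1]$, (1) gives
$$\|e(q+th)\|_{\max}\le(1-tx)\|e\|_{\max}+\tfrac\nu2t^2x^2l\|e\|_{\max}^2\le(1-tx/2)\|e\|_{\max}.$$
The segment thus stays in the tube, and $N\ge2/x$ samples suffice.

### B. Moving Trajectory

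We now separate the speed of the motion from the feedback gain. Assume:

- **(A4)** $\|A\|\le1$ and $\|I-A\|\le\delta\le1/4$ on $\Theta_0$.

Let $x=\eta k\in(0,1]$. Choose a closed convex set $S\subset\{y:\|y\|_{\max}\le1/2\}$ containing $e(q_0)$, and put $S_t=(1-t/N)S$. Let $\pi_i$ be the Euclidean projection of $e(q_i)$ onto $S_i$, and use the reference
$$\eta r_i=\frac{\pi_i}{N-i}+x\,(e(q_i)-\pi_i)\qquad(0\le i<N).\tag{5}$$

For $S=\{e(q_0)\}$, this is the usual reference $\dot p(t)+k(p(t)-f)$, where $p(t)$ moves uniformly from $f(q_0)$ to the target. For $S=\{y:\|y\|_{\max}\le1/2\}$, it is feedback to the constant target in which the gain of each task depends on time and on that task's error.

Suppose that
$$N\ge2\sqrt l\,\max\{\nu,\ \sqrt{\nu/x},\ 4\delta/x\}.\tag{6}$$
Put $\Delta=\sqrt l/(2N)$ and $E=(2\delta\Delta+2\nu\Delta^2)/x$. Then (6) and (A4) give $E\le1/4$ and $xE\le\Delta$.

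We prove by induction that the error at sample time $i+t$, $t\in[0,1]$, lies within distance $E$ of $S_{i+t}$. The distance is zero initially. If $\|e(q_i)-\pi_i\|\le E$, then $\|\eta r_i\|\le2\Delta$, so the step $h=\eta F^{-1}Ar_i$ has length at most $2\Delta$. By (1),
$$e(q_i+th)=\Big(1-\frac t{N-i}\Big)\pi_i+(1-tx)(e(q_i)-\pi_i)+t(I-A)\eta r_i+\xi,$$
where $\|\xi\|\le2t^2\nu\Delta^2$. The first term belongs to $S_{i+t}$. The others have total norm at most $(1-tx)E+txE=E$, which completes the induction.

It follows that $\|e\|_{\max}\le3/4$ along the polygon, so it stays in $\Theta_0$. Since $S_N=\{0\}$, we also have $\|e(q_N)\|\le1/4$. The next theorem collects both bounds.

**Theorem 2.** *Assume (A1) to (A3).*

1. *With exact preconditioning, a constant target, and $K=kI$ with $\eta k=\min\{1,2/(\nu l)\}$, the solution (2) settles in $\lceil\max\{2,\nu l\}\rceil$ samples.*
2. *Under (A4), the solution (2) with the reference (5) settles in $N$ samples whenever (6) holds.*

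In particular, (3) shows that the preconditioner of [6] with $w^2\le1/(16\log_2(4n))$, used with (5) and $x=1$, needs only $\lceil2\max\{1,\nu\}\sqrt l\,\rceil$ samples.

## IV. Rotating Task Frames

### A. Construction

Let $d>l/2$ be the largest power of two not exceeding $l$. Let $H\in\mathbb R^{d\times d}$ be an orthogonal matrix with entries $\pm d^{-1/2}$, such as a normalized Sylvester–Hadamard matrix. Put
$$\omega=\min\{\nu,\epsilon\}/8,\qquad\rho=\epsilon/(2\omega)\ge4,$$
so that $\rho\omega^2=\gamma/16$.

Write $\mathrm j$ for the imaginary unit. For joint variables $s\in\mathbb R^d$ and $\zeta\in\mathbb C^d\cong\mathbb R^{2d}$, set $\vartheta=\omega Hs$ and $z=H\zeta$. Define the three-dimensional tasks
$$f_a=(s_a,\ e^{-\mathrm j\vartheta_a}z_a),\qquad p_a=(0,\rho)\qquad(1\le a\le d),\tag{7}$$
with $\Theta_0=\{|s_a|\le1,\ |z_a|\le\rho+1\text{ for all }a\}$. Each task regulates one joint and holds a point at rest in a frame that is turned by the joints $s$. The other $l-d$ tasks are identity maps of additional joints ranging over unit balls. They start at their targets and play no role.

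We check that this mechanism is flat. The map is an analytic bijection, and (A1) is immediate. The differential of $f_a$ is
$$\big(\mathrm ds_a,\ e^{-\mathrm j\vartheta_a}(\mathrm dz_a-\mathrm jz_a\,\mathrm d\vartheta_a)\big).\tag{8}$$
Thus $F$ is invertible everywhere. On $\Theta_0$, it differs from an orthogonal matrix by at most $(\rho+1)\omega\le5\epsilon/8\le5/16$.

Differentiating (8) with respect to $s_k$ removes the first component and multiplies the second by $-\mathrm j\omega H_{ak}$. Hence $\|\partial F/\partial s_k\|\le\frac{21}{16}\omega/\sqrt d$. Differentiating with respect to $\operatorname{Re}\zeta_k$ or $\operatorname{Im}\zeta_k$ leaves a second component of modulus $|H_{ak}\,\mathrm d\vartheta_a|$, so these derivatives have norm at most $\omega/\sqrt d$. The norm in (A3) is therefore at most $\omega\sqrt{(21/16)^2+2}\le2\omega\le\nu/4$.

### B. Radial Drift

Consider a task with a component $e^{-\mathrm j\vartheta}z$ and target $\rho\ge4$, where $\vartheta\in\mathbb R$ and $z\in\mathbb C$ are linear in $q$. Suppose that its error has norm at most one on the first $T$ segments of a polygon. Then $|z-\rho e^{\mathrm j\vartheta}|\le1$ on these segments. Put $\alpha_i=\vartheta(q_{i+1})-\vartheta(q_i)$.

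First, each rotation is small. Take a subsegment on which $\vartheta$ changes by $\alpha$. The value of $z$ at its midpoint is the mean of the values at its ends, so $\rho(1-\cos(\alpha/2))\le2$. Equivalently, $\sin^2(\alpha/4)\le1/\rho$. As this holds whenever $|\alpha|\le|\alpha_i|$, we get $|\alpha_i|\le4\arcsin(\rho^{-1/2})\le\frac{4\pi}3\rho^{-1/2}$, and so
$$\rho\alpha_i^2\le18\qquad(i<T).\tag{9}$$

Second, each rotation pushes $z$ outward, whatever its sign. Let $c_i$ be the commanded displacement of the component in step $i$. By (8),
$$z(q_{i+1})=(1+\mathrm j\alpha_i)z(q_i)+e^{\mathrm j\vartheta(q_i)}c_i.$$
Since $\alpha_i^2\le8$, we have $\sqrt{1+\alpha_i^2}\ge1+\alpha_i^2/4$. Also, $|z|\ge\rho-1\ge3\rho/4$. Hence
$$|z(q_{i+1})|-|z(q_i)|\ge\tfrac3{16}\rho\alpha_i^2-|c_i|.$$
Sum over $i\le T-2$, where the left side telescopes to at most $2$, and use (9) for $i=T-1$. The Cauchy–Schwarz inequality then gives
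$$\frac\rho T\Big(\sum_{i<T}|\alpha_i|\Big)^2\le\rho\sum_{i<T}\alpha_i^2\le29+6\sum_{i\le T-2}|c_i|.\tag{10}$$

### C. Arbitrary Joint Trajectories

In (7), choose the admissible configuration $q_*$ given by $s_b=\frac12\operatorname{sign}H_{1b}$ and $z_b=\rho e^{\mathrm j\vartheta_b}$. There, $\vartheta_1=\omega\sqrt d/2$. If a polygon from $q_*$ settles in $N$ samples, then $|s_b|\le1/4$ at its end, and so $|\vartheta_1|\le\omega\sqrt d/4$. The rotations of the first task thus satisfy
$$\rho\Big(\sum_{i<N}|\alpha_i|\Big)^2\ge\frac{\rho\omega^2d}{16}\ge\frac{\gamma l}{512}.$$
Let $V=\sum_{i<N}\|F_1(q_i)(q_{i+1}-q_i)\|$ be the total displacement commanded to the first task. By (9) and (10),
$$18N^2\ge\frac{\gamma l}{512},\qquad N(29+6V)\ge\frac{\gamma l}{512}.\tag{11}$$

### D. Tuned Gains

Consider exact preconditioning and a constant target. Allow gains $k_{i,b}\ge0$ that vary with the sample $i$ and the task $b$, and put $x_{i,b}=\eta_ik_{i,b}$. These numbers may depend on the mechanism, but not on $q_0$. By (8), $s_b(q_i)=P_b(i)s_b(q_0)$, with $P_b$ as in Lemma 1.

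Suppose that the controller settles in $N$ samples. Then $|P_b(N)|\le1/2$. Lemma 1, applied to $b\le d$, gives an index $T\le N$ and a task $a$. For this task, $|c_i|\le x_{i,a}$, so the right side of (10) is at most $29+6\ln2<34$. It remains to find a $q_0$ for which the frame of task $a$ turns far.

Put $D_{ib}=P_b(i+1)-P_b(i)$. We claim that every $b\le d$ satisfies
$$\Big|\sum_{i<T}D_{ib}\Big|\ge\tfrac12\qquad\text{or}\qquad\max_{i<T}|D_{ib}|\ge\tfrac12.$$
The first alternative holds if $P_b(T)\le1/2$. Otherwise, $P_b(i)\le1/2<P_b(i+1)$ for some $i\in[T_b,T)$. Since $1-x_{i,b}\le1$, this forces $P_b(i)<0$, and the second alternative holds.

Consequently, there are signs $\sigma_i=\pm1$ with
$$\sum_{b\le d}\Big|\sum_{i<T}\sigma_iD_{ib}\Big|\ge d/4.$$
Indeed, if at least half of the tasks satisfy the first alternative, take all signs positive. Otherwise, average over independent uniform signs and use $\mathbb E|\sum_i\sigma_iD_{ib}|\ge\max_i|D_{ib}|$.

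Choose $s_b(q_0)=\pm1/2$ so that $H_{ab}s_b(q_0)\sum_i\sigma_iD_{ib}\ge0$, and take $z_b=\rho e^{\mathrm j\vartheta_b}$ at $q_0$. The rotations of task $a$ satisfy
$$\sum_{i<T}|\alpha_i|\ge\sum_{i<T}\sigma_i\alpha_i=\omega\sum_bH_{ab}s_b(q_0)\sum_{i<T}\sigma_iD_{ib}\ge\frac{\omega\sqrt d}8.$$
Now (10) yields
$$34T\ge\gamma l/2048.\tag{12}$$
Inequalities (11) and (12) establish the following result.

**Theorem 3.** *For all $\kappa>1$, $\nu>0$, and $l\ge2$, the rescaled mechanism (7) satisfies (A1) to (A3) and has these properties.*

1. *Every polygon from $q_*$ that settles in $N$ samples has $N\ge\sqrt{\lambda l}$.*
2. *Every such polygon also has $N(1+V)\ge\lambda l$.*
3. *Under exact preconditioning with a constant target, every schedule of nonnegative gains and step sizes that is independent of $q_0$ and settles in $N$ samples has $N\ge\lambda l$.*

The second statement applies to every PIK solution, because priority gives $F_1u=A_{11}r_1$ whatever the lower tasks do. For the reference (5) under (A4), the tube constraint gives $V\le\frac12+\frac32xN$, and hence $N+xN^2\ge2\lambda l/3$. If $x\ge1/(\lambda l)$, this implies $N\ge\frac13\sqrt{\lambda l/x}$. In that range, the term of order $\sqrt{l/x}$ in (6) is therefore necessary.

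The order $1/l$ in (4) is necessary even if we ask only that the highest priority task remain within tolerance.

**Corollary 4.** *On the rescaled mechanism (7), use exact preconditioning, a constant target, $K=kI$, and a constant step size with $\lceil\ln2/(\eta k)\rceil<\lambda l$. Then $\|e_1\|$ exceeds one along the polygon from some admissible $q_0$. The same holds for the preconditioned solution and gains of [6] when $w>0$ is sufficiently small.*

*Proof.* All $P_b$ coincide, so we may take $a=1$, and $T\le\lceil\ln2/(\eta k)\rceil$. Once $T$ is given, the derivation of (12) uses only the tolerance of task $a$. That tolerance must therefore be violated. As $w\to0$, the gains of [6] tend to $k$ and $A\to I$ locally uniformly. The first $T$ segments converge, so the strict violation persists. ∎

Polynomial lower bounds do not require the dense coupling in (7). Fix $c\in(1/2,1/\sqrt2)$, and let $l=2^m$. Use joints $s_1,\dots,s_{l-1}\in\mathbb R$ and $z\in\mathbb C$. Let the first task be $e^{-\mathrm js_1}z$ with target $4$. Let the others be $y_b=s_b-c(s_{2b}+s_{2b+1})$ with target $0$, where missing variables are zero. Each task involves at most three real joints.

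Since $c\sqrt2<1$, the condition number and the norm in (A3) are bounded independently of $l$ on $\{|y_b|\le1,\ |z|\le5\}$. Moreover, $s_1=\sum_bc^{\lfloor\log_2b\rfloor}y_b$. Settling from $y_b=1/2$ therefore changes $s_1$ by at least $(2c)^{m-1}/4$. By (9) and (10), both $N^2$ and $N(1+V)$ are $\Omega(l^{2\log_2(2c)})$. The exponent tends to one as $c\to1/\sqrt2$, at the price of a larger condition number.

## V. Arbitrary Preconditioners

A different choice of $R$ or $L$ might seem able to outperform exact preconditioning, since the off-diagonal entries of $A$ are then available to the designer. We show that it cannot do so uniformly over (A1) to (A3). Let all tasks be scalar, and assume:

- **(A5)** $u=X(F)e$, where $X$ is any matrix-valued function such that $FX(F)$ is lower triangular. The function $X$ and the step sizes may depend on $l$, $\kappa$, and $\nu$, but not otherwise on the mechanism or on $q_0$.

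This covers (2) with $r=Ke$ whenever $R$, $L$, and $K$ are functions of the Jacobian. Suppose that the controller settles in $N$ samples on every mechanism with $l$ scalar tasks that satisfies (A1) to (A3). We construct a mechanism whose nonlinearity is invisible in the sampled Jacobians.

### A. Linear Response

We work with flat mechanisms and $p=0$. Wherever the flat Jacobian is $I$, the update is
$$q_{i+1}=q_i-\eta_iBf(q_i),$$
where $B=\mu X(\mu I)$ is lower triangular. Put $P(i)=\prod_{j<i}(I-\eta_jB)$. Its diagonal entries are the numbers $P_b(i)$ obtained from $x_{i,b}=\eta_iB_{bb}$.

The identity map is flat. Settling on it implies that every row of $P(i)$, $i\le N$, has $\ell_1$ norm at most $2$. It also implies $|P_b(N)|\le1/2$, so $B_{bb}>0$. Let $a$ and $T\le N$ be given by Lemma 1.

Choose $j<T$ with $\eta_j$ maximal. If $\eta_jB_{bb}\le1$, then $P_b$ is nonincreasing up to time $T$, so $P_b(T)\le1/2$. Otherwise, $P_b(j)P_b(j+1)\le0$. Hence, for some $T'\in\{j,j+1,T\}$, the set
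$$\mathcal I=\{b:P_b(T')\le1/2\}$$
has at least $l/3$ elements. Necessarily, $1\le T'\le T$.

### B. Direction of Motion

Let $1_a$ be the $a$-th coordinate vector. For $y_0\in\mathbb R^l$ and $g=(g_0,\dots,g_{T'-1})$, define
$$q_0=y_0-g_01_a,\qquad y_i=q_i+g_i1_a,\qquad q_{i+1}=q_i-\eta_iBy_i\qquad(i<T').\tag{13}$$
By linearity, $q_{T'}-q_0=My_0+Wg$, where $M=P(T')-I$ and $W$ is a fixed matrix with $T'$ columns. We look for a direction in which this displacement is large for every $g$.

Let $\Pi_{\mathcal I}$ be the coordinate projector onto $\mathbb R^{\mathcal I}$, and let $\Pi$ be the orthogonal projector onto $\mathbb R^{\mathcal I}\cap(\operatorname{range}W)^\perp$. Then $\Pi_{\mathcal I}-\Pi$ is an orthogonal projector of rank at most $N$. Every row of $M$ has Euclidean norm at most $3$, so $\|\Pi_{\mathcal I}M\|_F\le3\sqrt{|\mathcal I|}$. Splitting the trace and applying the Cauchy–Schwarz inequality, we find
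$$\tfrac12|\mathcal I|\le|\operatorname{tr}(\Pi_{\mathcal I}M)|\le\sqrt{|\mathcal I|}\,\|\Pi M\|_F+3\sqrt{N|\mathcal I|}.$$

The mean of $\|\Pi My_0\|^2$ over $y_0\in\{\pm\frac12\}^l$ is $\|\Pi M\|_F^2/4$. We can thus fix such a $y_0$ with
$$\|\Pi My_0\|\ge\sqrt{l/48}-\tfrac32\sqrt N.$$
If the right side is not positive, then $N\ge l/108\ge\lambda l$, which is our goal. Otherwise, put $v=\Pi My_0/\|\Pi My_0\|$ and $t_i=\langle v,q_i\rangle$. Since $v$ is orthogonal to the range of $W$,
$$t_{T'}-t_0\ge\sqrt{l/48}-\tfrac32\sqrt N\qquad\text{for every }g.\tag{14}$$

### C. Hidden Nonlinearity

We next choose $g$ so that (13) is the response of an actual mechanism. Put $\beta=\gamma/32$. Sort $t_0,\dots,t_{T'-1}$ as $t_{(0)}\le\dots\le t_{(T'-1)}$, and let
$$Q_i=\sum_{k=0}^{T'-2}\big(\min\{t_{(k+1)},t_i\}-\min\{t_{(k)},t_i\}\big)^2.$$
This is the sum of the squared gaps to the left of $t_i$, and it depends continuously on $g$. Brouwer's fixed point theorem gives $g\in[0,6]^{T'}$ such that
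$$g_i=\min\{6,\beta Q_i\}\qquad(i<T').$$

Define $\psi(t_i)=g_i$ for $i<T'$, and make $\psi$ constant on each side of $[t_{(0)},t_{(T'-1)}]$. On each gap, interpolate with a rescaled copy of $10t^3-15t^4+6t^5$. On $[0,1]$, the first two derivatives of this polynomial are bounded in modulus by $2$ and $8$, and both vanish at the ends. The rise over a gap of length $D$ is at most $\min\{6,\beta D^2\}$. Hence $\psi$ is $C^2$, with
$$\psi'(t_i)=0,\qquad|\psi'|\le2\sqrt{6\beta}\le\epsilon,\qquad|\psi''|\le8\beta\le\nu/4.$$

Consider
$$f(q)=q+\psi(\langle v,q\rangle)1_a.$$
This map is the identity plus a contraction, so it is bijective. Its norm in (A3) is $|\psi''|$. It is therefore flat with $\Theta_0=[-10,10]^l$. For $i<T'$, we have $f(q_i)=y_i$ and $F(q_i)=I$. Thus (13) is the polygon produced by the controller from an admissible configuration.

### D. Accumulated Error

Compare this response with that of the identity mechanism. The difference $y_i-P(i)y_0$ starts at zero and follows the linear update with input $(g_{i+1}-g_i)1_a$. Since $B$ is lower triangular, its first $a-1$ entries vanish. Its $a$-th entry $\xi_i$ consequently satisfies
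$$g_{i+1}-g_i=\xi_{i+1}-\xi_i+x_{i,a}\xi_i\qquad(i\le T'-2).$$

Both responses stay within tolerance, so $|\xi_i|\le2$. Lemma 1 now gives $|g_i-g_k|\le4+2\ln2<6$ for all $i,k<T'$. The smallest $g_i$ is zero, so the truncation at $6$ is inactive. The squared gaps therefore sum to less than $6/\beta$. As there are at most $N-1$ gaps,
$$t_{(T'-1)}-t_{(0)}\le\sqrt{6(N-1)/\beta}.$$

We also have $t_{T'}-t_{(T'-1)}<\sqrt{3/\beta}$. Otherwise, we could add to $\psi$ a further rise of $3$ between these two points. The new mechanism would be flat and would produce the same $q_0,\dots,q_{T'}$. The two values of $f_a(q_{T'})$ would differ by $3$, although both must lie in $[-1,1]$.

Adding the two estimates gives $t_{T'}-t_0\le3\sqrt{N/\beta}$. By (14) and $\beta\le1/128$, we obtain $\sqrt{l/48}\le4\sqrt{N/\beta}$. Hence $N\ge\gamma l/24576\ge\lambda l$, and we have proved the last theorem.

**Theorem 5.** *Let $\kappa>1$ and $\nu>0$. If a controller satisfying (A5) settles in $N$ samples on every mechanism with $l$ scalar tasks that satisfies (A1) to (A3), then $N\ge\lambda l$. This remains true if the tolerances are imposed only at the sampling instants.*

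The controller in the first part of Theorem 2 satisfies (A5), so order $l$ is optimal in this class. For fixed $\kappa$ and $\nu\le\epsilon$, the constant $\lambda$ is proportional to $\nu$. In that range, the optimal worst-case counts are $\Theta(1+\nu l)$ under (A5) and $\Theta(1+\sqrt{\nu l})$ for unrestricted controllers with arbitrary task dimensions.

## VI. Conclusion

We have determined the worst-case order of the number of tasks that sampled inverse kinematics can keep within individual tolerances, for nonredundant mechanisms satisfying (A1) to (A3). For a constant target and Jacobian-based PIK feedback with preset sampling times, $N$ samples support $\Theta(N)$ tasks, and the exact limit of An and Lee's preconditioner already attains this order. A moving desired task trajectory raises the number to $\Theta(N^2)$, and no piecewise constant joint velocity improves on that order.

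Both limits hold for condition numbers arbitrarily close to one. They concern the worst case, and particular mechanisms, such as fully decoupled ones, have no such limit. We have not optimized the constants.
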